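\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Bad science matrices without ties]{Bad Science Matrices without Ties:\\ Matroids and the Golay Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a matrix $A$ with unit rows, let $\beta(A)$ be the average of $\|Ax\|_\infty$ over $x\in\{\pm1\}^n$. Sinha~\cite{Sinha} describes the maximizers of $\beta$ through the Voronoi cells of the rows and their negatives. These cells partition the cube only when no vertex is tied between two of them. We ask which sign matrices have no ties and, more generally, which matrices whose nonzero entries share one absolute value have none. We prove that every cell of such a tie-free matrix is given by the independent sets of a matroid. We deduce that a tie-free sign matrix with $m$ rows satisfies
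\[
\rank A\le \tfrac{23}{12}\log_2(2m),
\]
with equality exactly for products of binary Golay codes. For $n\ge3$, no normalized $n\times n$ sign matrix is even a local maximum of $\beta$. In the wider class, the absence of ties forces $\beta(A)\le0.935\sqrt{2\log(2m)}$. Hence, for large $n$, the nonzero entries of every extremal $n\times n$ matrix take at least two absolute values.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction}
Let $A$ be a real $m\times n$ matrix with rows $a_1,\dots,a_m$ of Euclidean length one. Write $Q_n=\{\pm1\}^n$ and
\[
\beta(A)=\frac1{2^n}\sum_{x\in Q_n}\|Ax\|_\infty .
\]
Each row is a fair test on $n$ coin tosses, and $\beta(A)$ is the expected score of an experimenter who runs every test and reports the most striking one. The \emph{bad science matrix problem} is to maximize $\beta$ when $m=n$. The maximizers are called \emph{extremal}.

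Send each vertex of $Q_n$ to the nearest of the vectors $\pm a_i$. If no vertex is tied, this partitions the cube. An arbitrarily small perturbation removes all ties, so they play no part in estimating the maximum. They do matter in deciding which matrices attain it, because a matrix with a tie can always be improved (Lemma~\ref{lem:local}).

Several of the main examples in the subject are arithmetically rigid. In a Hadamard matrix, a random sign matrix, or a binary tree matrix of order $2^k$, all nonzero entries have the same absolute value. This suggests a question.

\begin{quote}
\emph{Which matrices of this kind actually partition the cube, and can they be extremal?}
\end{quote}

We show that the absence of ties imposes a matroid structure on every cell. For sign matrices this leads to a sharp bound on the rank, and the binary Golay code is the equality case.

\subsection{Existing Results}
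Steinerberger~\cite{Steinerberger} introduced the problem. He proved that the maximum is $(1+o(1))\sqrt{2\log n}$ and that random sign matrices reach this rate. Albors, Bhatti, Ganjoo, Guo, Kunisky, Mukherjee, Stepin and Zeng~\cite{Albors} showed that the rows of an extremal matrix are the normalized centroids of their cells, and they solved the problem for $n\le4$. Both papers study tree matrices, which have $\beta=\sqrt{\log_2(2n)}$ when $n$ is a power of two. These are extremal for $n=2$ and $n=4$.

Sinha~\cite{Sinha} made the induced partition the main object of study. He bounded $\beta$ by the Level-1 Fourier weights of the cells and showed that Hadamard matrices also reach the optimal rate. He traced the asymptotic failure of tree matrices to the fact that their cells are subcubes, and he pointed to perfect codes as a related source of partitions. Ties are set aside there by genericity \cite[Proposition~3.1]{Sinha}. Earlier work in coding theory is discussed in Section~\ref{sec:related}.

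\section{Main results}

\subsection{Overview}
The results concern matrices whose nonzero entries share one absolute value.

\noindent\textit{(1) The shape of the cells.} If there are no ties, each cell is described by a matroid whose circuits are arranged as in a Steiner system (Theorem~\ref{thm:matroid}).

\noindent\textit{(2) A sharp rank bound.} A tie-free sign matrix with $m$ rows has rank at most $\frac{23}{12}\log_2(2m)$, and we determine when equality holds (Theorem~\ref{thm:golay}).

\noindent\textit{(3) Consequences for extremal matrices.} Tie-free cells miss the Level-1 inequality by a constant factor (Theorem~\ref{thm:level1}). This excludes the whole class from extremality for large $n$. Square sign matrices fail to be local maxima as soon as $n\ge3$ (Theorem~\ref{thm:extremal}).

\subsection{Setup}
All matrices have unit rows, and local maxima are taken among such matrices of the same size. The symbol $\log$ denotes the natural logarithm. Let $R(A)$ be the \emph{set} $\{\pm a_1,\dots,\pm a_m\}$.

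\begin{definition}
The matrix $A$ is \emph{tie-free} if, for every $x\in Q_n$, exactly one $v\in R(A)$ maximizes $\langle v,x\rangle$. The vertices that select $v$ form the \emph{cell} $V(v)$.

The matrix is \emph{equimodular} if, for some $s$, all its entries lie in $\{0,\pm s^{-1/2}\}$. Every row then has exactly $s$ nonzero entries. A \emph{sign matrix} is the case $s=n$.
\end{definition}

Likewise, a nonempty set $C\subseteq Q_n$ is a \emph{tie-free code} if every vertex has exactly one nearest point of $C$ in Hamming distance. A sign matrix is tie-free exactly when $\sqrt n\,R(A)$ is a tie-free code.

A \emph{repetition code} is a pair $\{u,-u\}$. A \emph{Golay code} is a subset of $Q_{23}$ whose balls of radius $3$ partition $Q_{23}$. Such a code is unique up to permuting and negating coordinates~\cite{DG}. It has $2^{12}$ points, it is closed under negation, and its $23$ coordinates are orthogonal as functions on the code~\cite{MS}.

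We use standard matroid terminology~\cite{Oxley}. Rank, closure, restriction and contraction are written $\rk$, $\cl$, $M|L$ and $M/L$. The uniform matroid of rank $r$ on $\ell$ elements is $U_{r,\ell}$.

\begin{definition}
A \emph{block system} for a matroid is a family of sets of odd size, called \emph{blocks}, such that
\begin{enumerate}
\item[(B1)] every $(r+1)$-subset of a block of size $2r+1$ is a circuit;
\item[(B2)] every circuit lies in exactly one block.
\end{enumerate}
\end{definition}

A block of size $2r+1$ is thus a copy of $U_{r,2r+1}$. It has rank $r$ and lies within one connected component. The blocks of rank $0$ are the loops. For $\ell>\rho$, a block system for $U_{\rho,\ell}$ is a Steiner system $S(\rho+1,2\rho+1,\ell)$.

\subsection{Structure of tie-free matrices}

\begin{theorem}[Cells are matroids]\label{thm:matroid}
Let $A$ be equimodular and tie-free, and let $v\in R(A)$. There is a matroid $M_v$ on the support of $v$, with a block system, such that
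\[
V(v)=\bigl\{x\in Q_n:\ \{j: x_jv_j<0\}\text{ is independent in }M_v\bigr\}.
\]
A connected component of $M_v$ with $\ell$ elements and rank $\rho$ is a coloop, or a single block, or satisfies
\begin{equation}\label{eq:large}
\rho\ge1\qquad\text{and}\qquad \ell\ge(\rho+1)(\rho+2)+\min(\rho,3).
\end{equation}
The same statements hold for the cells of any tie-free code.
\end{theorem}

We call a component \emph{large} if it satisfies \eqref{eq:large}. The Hamming code of length $7$ and the Golay code both give equality in \eqref{eq:large}.

\begin{theorem}[The Golay bound]\label{thm:golay}
After a permutation of coordinates, every tie-free code is a Cartesian product of a single point, some repetition codes of odd lengths at least $3$, and a tie-free code $C_0\subseteq Q_{n_0}$ with
\[
|C_0|\ge 2^{12n_0/23}.
\]
Any of these factors may be absent. For $n_0>0$, equality holds exactly when $C_0$ is a product of Golay codes.

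Consequently, every tie-free $m\times n$ sign matrix satisfies
\[
\rank A\le\tfrac{23}{12}\log_2(2m).
\]
Equality holds exactly when the $2m$ vectors $\pm\sqrt n\,a_i$ are distinct and, after a permutation of coordinates, form a product of Golay codes.
\end{theorem}

For $V\subseteq Q_n$ of density $\alpha$, let $W_1[\mathbf 1_V]=\sum_j(\E[x_j\mathbf 1_V(x)])^2$. The Level-1 inequality used in \cite{Sinha} reads $W_1[\mathbf 1_V]\le(2\log2)\,\alpha^2\log_2(1/\alpha)$, where $2\log 2=1.386\ldots$. Our cells obey a stronger bound.

\begin{theorem}[Level-1 deficit]\label{thm:level1}
Let $A$ be a tie-free equimodular matrix with $m$ rows. Every cell $V$, of density $\alpha$, satisfies
\[
W_1[\mathbf 1_V]\le1.21\,\alpha^2\log_2(1/\alpha).
\]
Moreover,
\[
\beta(A)\le1.1\sqrt{\log_2(2m)}\le0.935\sqrt{2\log(2m)}.
\]
\end{theorem}

\begin{theorem}[Extremal matrices]\label{thm:extremal}
\leavevmode
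\begin{enumerate}
\item[(a)] For $n\ge3$, no $n\times n$ sign matrix is a local maximum of $\beta$.
\item[(b)] Every equimodular $n\times n$ local maximum has $\beta\le0.935\sqrt{2\log(2n)}$. In particular, for all sufficiently large $n$, no extremal matrix is equimodular.
\end{enumerate}
\end{theorem}

The range in (a) is exact, since the normalized Hadamard matrices of orders $1$ and $2$ are extremal.

\subsection{Constructions}
Equimodular partitions can do better than subcubes.

\begin{proposition}\label{prop:golay}
For $n=2^{12k-1}$, $k\ge1$, there is an equimodular $n\times n$ strict local maximum with
\[
\beta(A)=\tfrac{385}{512}\sqrt{\tfrac{23}{12}}\,\sqrt{\log_2(2n)}>1.041\sqrt{\log_2(2n)}.
\]
\end{proposition}

Once the entries may vary in size, the deficit disappears. This remains so even if the cells must be exactly congruent and exactly centroidal.

\begin{proposition}\label{prop:walsh}
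Let $n\ge4$ be a power of two, and let $H$ be the Sylvester--Hadamard matrix with entries $\pm1$. There is a unit vector $a$ such that $A=H\operatorname{diag}(a)$ is a tie-free strict local maximum with $\beta(A)>\beta(H/\sqrt n)$. Its $2n$ cells are congruent, and each row is the normalized centroid of its cell. As $n\to\infty$, every cell attains the Level-1 inequality up to a factor $1+o(1)$.
\end{proposition}

The vector $a$ is obtained by maximization and is not explicit. We do not claim that this matrix is extremal.

\subsection{Open Questions}
1. We have not determined the best constant in the bound on $\beta$ in Theorem~\ref{thm:level1}. It lies between $1.041$ and $1.1$. Is it the constant in Proposition~\ref{prop:golay}?

2. The best matrices found in \cite{Steinerberger} for $n=5,6,7$ have rows that are individually equimodular, but with supports of different sizes. Our argument does not apply to them. Can such matrices be extremal for infinitely many $n$?

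\subsection{Related Results}\label{sec:related}
Describing the binary codes with unique nearest codewords was posed as a special-prize problem at NSUCRYPTO~2023~\cite{NSU}. Theorems~\ref{thm:matroid} and~\ref{thm:golay} apply to all such codes, although they do not list them.

Two special cases are classical. The first is that of perfect codes, whose cells are balls. They carry Steiner systems~\cite{MS}, and their parameters are classified~\cite{Tiet}. The second is that of perfect dominating sets, which are the tie-free codes of covering radius at most one. Weichsel~\cite{Weichsel} showed that their connected components are subcubes and related them to Steiner triple systems. This corresponds to rank at most one in Theorem~\ref{thm:matroid}.

Tie-free codes need not be products of perfect codes, so the classification of perfect codes does not yield Theorem~\ref{thm:golay}. \"Osterg{\aa}rd and Weakley~\cite{OW} found a perfect dominating set in $Q_{13}$ with $704$ points, and its cells cannot all have the same size.

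The components of a cell need not be uniform matroids either. Etzion and Greenberg~\cite{EG} constructed a perfect code $K$ of radius $2$ with one coordinate in $\mathbb F_2^3$ and sixteen binary coordinates (see also \cite[Section~4]{Etzion}). Let $\sigma:Q_7\to\mathbb F_2^3$ be the syndrome map of the Hamming code. From any $y\in Q_7$, each other syndrome is reached by exactly one single flip. Hence $\{(y,w):(\sigma(y),w)\in K\}$ is tie-free. Its matroids are connected of rank $2$ and contain seven parallel elements.

Three ideas below are adapted from elsewhere. The count in Lemma~\ref{lem:components} is modelled on Cameron's inequality $v-t+1\ge(k-t+1)(k-t+2)$ for nontrivial Steiner systems $S(t,k,v)$~\cite{Cameron}. The use of entropy to bound Level-1 weight follows Impagliazzo, Moore and Russell~\cite{IMR}. Lemma~\ref{lem:local} is a version of the standard optimality conditions for quantizers~\cite{GG}, and its centroid statement for extremal matrices is \cite[Theorem~1]{Albors}.

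\section{Proofs}

\subsection{Structural Results}
We write $F+j$ for $F\cup\{j\}$ and $F-j$ for $F\setminus\{j\}$. The vector $x^F$ is obtained from $x$ by negating the coordinates in $F$. For $x\in Q_n$ and $c\in\{0,\pm1\}^n$, put
\[
D(x,c)=\{j:x_jc_j=-1\},\qquad d(x,c)=|D(x,c)|.
\]

Fix a set $C\subseteq\{0,\pm1\}^n$ such that, for every $x\in Q_n$, exactly one $c\in C$ minimizes $d(x,c)$. We call this $c$ the \emph{owner} of $x$ and denote the minimum by $f(x)$. Let $V(c)$ be the set of vertices owned by $c$. This setting includes tie-free codes. It also includes $C=\sqrt s\,R(A)$ for a tie-free equimodular matrix, because then $\langle c,x\rangle=s-2d(x,c)$.

\begin{lemma}\label{lem:wall}
Suppose $x\in V(c)$ and $y=x^{\{j\}}\in V(c')$, with $c'\ne c$. Then $f(x)=f(y)$, $c_j=x_j$ and $c'_j=y_j$.
\end{lemma}

\begin{proof}
Since owners are unique,
\[
f(x)+1\le d(x,c')\le d(y,c')+1=f(y)+1.
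\]
The same holds with $(x,c)$ and $(y,c')$ exchanged, so all these inequalities are equalities. The equality $d(x,c')=d(y,c')+1$ says that $c'_j=y_j$. Symmetrically, $c_j=x_j$.
\end{proof}

Fix $c\in C$, with support $E$. By Lemma~\ref{lem:wall}, a vertex $x\in V(c)$ stays in $V(c)$ when we flip a coordinate outside $E$ or a coordinate in $D(x,c)$. Therefore
\[
V(c)=\{x:D(x,c)\in\mathcal I\}
\]
for a family $\mathcal I$ of subsets of $E$ that is closed under taking subsets. Also $\emptyset\in\mathcal I$, since a vertex at distance zero from $c$ is owned by $c$.

Fix $z\in Q_n$ agreeing with $c$ on $E$. Call the minimal subsets of $E$ outside $\mathcal I$ \emph{circuits}. For a circuit $T$, let $c_T$ be the owner of $z^T$, and put $S(T)=D(z,c_T)$.

\begin{lemma}\label{lem:matroid}
The family $\mathcal I$ consists of the independent sets of a matroid $M_c$, and the sets $S(T)$ form a block system for it. Moreover, for $j\in E$,
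\begin{equation}\label{eq:cross}
\text{if $F\in\mathcal I$ and $F+j$ contains a circuit $T$, then $z^{F+j}\in V(c_T)$.}
\end{equation}
\end{lemma}

\begin{proof}
Let $T$ be a circuit of size $r+1$, and write $S=S(T)$. Apply Lemma~\ref{lem:wall} to $z^{T-j}$ and $z^T$ for each $j\in T$. It gives $f(z^T)=r$, and it shows that $c_T$ agrees with $z^T$ on $T$. Hence $S$ is the disjoint union of $T$ and $D(z^T,c_T)$. Thus $|S|=2r+1$ and
\[
d(z^U,c_T)=2r+1-|U|\qquad(U\subseteq S).
\]
If there were some $i\in S\setminus E$, then for $j\in T$ the vertex $z^{T-j+i}$ would lie in $V(c)$ and be at distance $r$ from both $c$ and $c_T$. That is a tie, so $S\subseteq E$.

Now take $U\subseteq S$ with $|U|=r$, and $j\in S\setminus U$. We claim that
\[
z^U\in V(c)\iff z^{U+j}\in V(c_T).
\]
Suppose $z^U\in V(c)$. The vertex $z^{U+j}$ is at distance $r$ from $c_T$ and $r+1$ from $c$, so it is not in $V(c)$. Lemma~\ref{lem:wall} gives $f(z^{U+j})=r$, so its owner is $c_T$. The converse follows by the same argument with $c$ and $c_T$ exchanged.

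The inclusion graph on the $r$-subsets and $(r+1)$-subsets of $S$ is connected. Starting from $T$, we conclude that every $(r+1)$-subset $T'$ of $S$ is a circuit with $c_{T'}=c_T$, and hence with $S(T')=S$. These are the only circuits in $S$. This proves (B1) and (B2).

For \eqref{eq:cross}, Lemma~\ref{lem:wall} gives $f(z^{F+j})=|F|$, while
\[
d(z^{F+j},c_T)\le d(z^T,c_T)+|F+j|-|T|=|F|.
\]

It remains to check circuit elimination. Let $T_1\ne T_2$ be circuits containing $j$, and suppose that $F=(T_1\cup T_2)-j$ lies in $\mathcal I$. By \eqref{eq:cross}, both $c_{T_1}$ and $c_{T_2}$ own $z^{F+j}$. Thus $S(T_1)=S(T_2)$. Then $F$ is a subset of this block with at least $|T_1|$ elements, so it contains a circuit by (B1). This is a contradiction.
\end{proof}

The next three lemmas concern an arbitrary matroid with a block system.

\begin{lemma}\label{lem:disjoint}
Let $S$ be a block of rank $r\ge1$, and let $W$ be disjoint from $S$. Suppose that $F\subseteq S$ has $r-1$ elements and that $F\cup W$ is a basis of $S\cup W$. For $u\in S\setminus F$, let $T_u$ be the unique circuit in $(F\cup W)+u$. Then the $r+2$ sets $F\setminus T_u$ are pairwise disjoint. In particular, some $T_u$ contains $F$.
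\end{lemma}

\begin{proof}
Suppose $i\in F$ lies in neither $T_u$ nor $T_{u'}$, where $u\ne u'$. The $r$-set $B=F-i+u+u'$ spans $S$. Hence $B\cup W$ has rank $|B\cup W|-1$ and contains exactly one circuit. But it contains both $T_u$ and $T_{u'}$, and $u\in T_u\setminus T_{u'}$. The last assertion follows because $r+2>|F|$.
\end{proof}

\begin{lemma}\label{lem:components}
A connected matroid $M$ with a block system is a coloop, a single block, or large.
\end{lemma}

\begin{proof}
Let $E$ be the ground set, $\ell=|E|$ and $\rho=\rk E$. We may assume $\ell\ge2$, so $M$ has circuits and has no loops. Choose a block $S$ of maximal rank $r\ge1$.

\emph{Step 1: $S$ spans $M$.} Suppose that $L=\cl S$ is not all of $E$. By connectedness, $\rk(E\setminus L)>\rho-r=\rk(M/L)$. A basis of $E\setminus L$ therefore contains a circuit $W$ of $M/L$. This $W$ is independent in $M$, and $|W|\ge2$ because $L$ is closed.

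Since $\rk(S\cup W)=r+|W|-1$, we can extend $W$ to a basis $F\cup W$ of $S\cup W$ with $|F|=r-1$. By Lemma~\ref{lem:disjoint}, some circuit $T_u$ contains $F+u$. The set $T_u\cap W$ is nonempty because $F+u$ is independent. It is then dependent in $M/L$, so it equals $W$. Thus $|T_u|\ge r+2$, and the block of $T_u$ has rank greater than $r$. This contradiction shows that $r=\rho$.

\emph{Step 2: counting.} If $S=E$ we are done. Otherwise take $e\notin S$ and extend it to a basis $F+e$, with $F\subseteq S$ and $|F|=\rho-1$. Apply Lemma~\ref{lem:disjoint} with $W=\{e\}$. For each $u\in S\setminus F$ we get a circuit $T_u=Y_u+e+u$ with $Y_u\subseteq F$, and
\[
\delta:=\sum_{u}|F\setminus Y_u|\le\rho-1.
\]
Let $S_u$ be the block of $T_u$, and put $P_u=S_u\setminus(Y_u+e)$. Then $|P_u|=|Y_u|+2$.

For $w\in P_u$, the set $Y_u+e+w$ is a circuit by (B1). It is therefore the fundamental circuit of $w$ with respect to the basis $F+e$. Since it contains $e$, we have $w\notin\cl F$.

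The sets $P_u$ are pairwise disjoint. Indeed, suppose $w\in P_u\cap P_{u'}$ with $u\ne u'$. Uniqueness of the fundamental circuit gives $Y_u=Y_{u'}$, and then $S_u=S_{u'}$ by (B2). So $Y_u+u+u'$ is a circuit lying in both $S_u$ and $S$. This contradicts (B2), since $e\in S_u\setminus S$.

Counting the disjoint sets $\cl F$, $\{e\}$ and $P_u$ gives
\begin{equation}\label{eq:count}
\ell\ge|\cl F|+1+(\rho+1)(\rho+2)-\delta.
\end{equation}
If $\delta=0$, then $\ell\ge(\rho+1)(\rho+2)+\rho$, so $M$ is large.

\emph{Step 3: the case $\delta>0$.} Take $u$ with $Y_u\ne F$, and a $(\rho-1)$-set $F'$ with $Y_u+u\subseteq F'\subseteq S$. The set $Y_u+u$ spans $S_u$, so $S_u\subseteq\cl F'$. The independent set $F'$ omits at least $|Y_u|+2$ elements of $S_u$. Hence $|\cl F'|\ge\rho+1$.

By Lemma~\ref{lem:disjoint} there is also $u'$ with $Y_{u'}=F$. The block $S_{u'}$ has $2\rho+1$ elements. At most $\rho$ of them lie in $S$, by (B2), and at most $\rho-1$ lie in $\cl F'$. So there is an element $e'\notin S\cup\cl F'$. Repeating Step~2 with the basis $F'+e'$, we obtain from \eqref{eq:count}
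\[
\ell\ge(\rho+1)+1+(\rho+1)(\rho+2)-(\rho-1)=(\rho+1)(\rho+2)+3.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Lemma~\ref{lem:matroid} gives the matroid and its block system. Each component inherits a block system, so Lemma~\ref{lem:components} applies to it.
\end{proof}

Note that \eqref{eq:large} implies $\ell\ge7\rho$. Let $h$ denote the binary entropy function, in bits.

\begin{lemma}\label{lem:size}
A large connected matroid with a block system, on $\ell$ elements, has at most $2^{11\ell/23}$ independent sets. Equality holds only for $U_{3,23}$.
\end{lemma}

\begin{proof}
The number of independent sets is at most $N(\ell,\rho)=\sum_{j\le\rho}\binom\ell j$, with equality only for $U_{\rho,\ell}$.

If $\rho\ge6$, then $\rho/\ell\le6/59<0.102$. The claim follows from the standard bound $N(\ell,\rho)\le2^{\ell h(\rho/\ell)}$, since $h(0.102)<0.476<11/23$.

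For $\ell\ge7\rho$ we have
\[
\frac{N(\ell+1,\rho)}{N(\ell,\rho)}\le\frac{\ell+1}{\ell+1-\rho}<\frac76<2^{11/23}.
\]
So $N(\ell,\rho)2^{-11\ell/23}$ is strictly decreasing in $\ell$. By \eqref{eq:large}, the following table covers every remaining case except $(\rho,\ell)=(2,14)$.
\[
\begin{array}{c|c|l|l}
\rho&\ell&N(\ell,\rho)&11\ell/23\\ \hline
1&7&8=2^3&>3.3\\
2&15&121<2^7&>7.1\\
3&23&2048=2^{11}&=11\\
4&33&46938<2^{15.6}&>15.7\\
5&45&1385980<2^{21}&>21.5
\end{array}
\]

Let $(\rho,\ell)=(2,14)$. If there were no circuit of size two, the blocks would split the $364$ triples into groups of $10$, which is impossible. So there is a block of size three, and it contains three dependent pairs. The number of independent sets is then at most $106-3=103$, while $2^{154/23}>103.6$.
\end{proof}

\subsection{The Golay Bound}
In this subsection $C\subseteq Q_n$ is a tie-free code. In Lemma~\ref{lem:matroid} we now have $z=c$ and $c_T=c^{S(T)}$. So each block $S$ at $c$ gives a codeword $c^S$ whose cell is adjacent to $V(c)$. Conversely, suppose that flipping coordinate $j$ of some vertex changes its owner from $c$ to $c'$. By \eqref{eq:cross}, $c'=c^S$ for a block $S\ni j$ at $c$. By symmetry, $S$ is also a block at $c'$.

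We call the move $c\mapsto c^S$ a \emph{crossing}. Since the cube is connected, any two codewords are joined by a sequence of crossings.

\begin{lemma}\label{lem:global}
\leavevmode
\begin{enumerate}
\item[(a)] If $S$ is a block at $c$ and $c'=c^S$, then $M_c/S=M_{c'}/S$. In particular, all the matroids $M_c$ have the same rank and the same coloops.
\item[(b)] Suppose $\{1,\dots,n\}=E_1\sqcup E_2$, and every block at every codeword lies in $E_1$ or in $E_2$. Then $C$ is a product of tie-free codes on $E_1$ and $E_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $G$ be independent in $M_c/S$. Take a basis $F$ of $S$ and $j\in S\setminus F$. By \eqref{eq:cross}, the vertex $c^{(F\cup G)+j}$ is owned by $c'$. It differs from $c'$ on $(S\setminus(F+j))\cup G$, and $S\setminus(F+j)$ is a basis of $S$ in $M_{c'}$. So $G$ is independent in $M_{c'}/S$, and the converse is symmetric. The remaining claims follow because $S$ has the same rank in both matroids and contains no coloop of either.

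(b) Flipping a coordinate in $E_2$ changes the owner, if at all, by a block inside $E_2$. Hence the $E_1$-part of the owner of $x$ depends only on the $E_1$-part of $x$. The same holds for $E_2$. So the set of owners, which is $C$, is a product. A tie in either factor would give a tie in $C$.
\end{proof}

In general the components of $M_c$ can depend on $c$. Those that are blocks of positive rank cannot.

\begin{lemma}\label{lem:persist}
If a block $S$ of rank $r\ge1$ is a component of $M_c$ for one $c\in C$, then it is a block and a component for every $c\in C$.
\end{lemma}

\begin{proof}
Let $L$ be the complement of $S$. We show that the property survives each crossing from $c$.

First cross a block $S_2\ne S$, which must lie in $L$. Let $M'$ be the matroid at $c^{S_2}$. By Lemma~\ref{lem:global}(a),
\[
M'/L=M_c/L=U_{r,2r+1}.
\]
Suppose some $(r+1)$-set $W\subseteq S$ is independent in $M'$. Since $W$ is a circuit of $M'/L$, there is a circuit $U\cup W$ of $M'$ with $\emptyset\ne U\subseteq L$. Its block $S'$ has $2|U|+2r+1$ elements.

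We claim that $S'\cap L=U$. Otherwise take $i\in(S'\cap L)\setminus U$ and $j\in W$. By (B1), the set $(U+i)\cup(W-j)$ is a circuit. Then the nonempty $r$-set $W-j$ is dependent in $M'/L$, which is false. The claim gives $|S'\cap S|=|U|+2r+1>|S|$, a contradiction.

Hence $S$ has rank $r=\rk(M'/L)$ in $M'$. This means that $M'=(M'|S)\oplus(M'|L)$, with $M'|S=U_{r,2r+1}$. So $S$ is a component of $M'$. It is also a block, because the block of any of its circuits lies in $S$ and has $2r+1$ elements.

Now cross $S$ itself, and let $c'=c^S$. For every block $S_2\subseteq L$ at $c$, we have just shown that $S$ is a block at $c^{S_2}$. Thus $(c')^{S_2}=(c^{S_2})^S$ is a codeword. If $T\subseteq S_2$ is a circuit of $M_c$, then $(c')^T$ is closer to this codeword than to $c'$. So every circuit of $M_c|L$ is dependent in $M_{c'}$. Therefore
\[
\rk_{M_{c'}}L+\rk_{M_{c'}}S\le\rk_{M_c}L+r=\rk M_c=\rk M_{c'}.
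\]
The block $S$ is thus a direct summand of $M_{c'}$, and hence a component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:golay}]
The coloops are common to all codewords and lie in no block. No crossing changes them, so they are constant coordinates of $C$.

By Lemmas~\ref{lem:persist} and~\ref{lem:global}(b), each component $S$ that is a block of positive rank splits off as a factor. Its only crossing negates all of $S$, so this factor is a repetition code of odd length at least $3$.

Let $C_0\subseteq Q_{n_0}$ be the remaining factor. By Theorem~\ref{thm:matroid}, every component at every point of $C_0$ is a loop or is large. A loop has just one independent set. By Lemma~\ref{lem:size}, each cell of $C_0$ therefore has at most $2^{11n_0/23}$ points. The cells partition $Q_{n_0}$, so $|C_0|\ge2^{12n_0/23}$.

Suppose equality holds. Then every matroid of $C_0$ is a direct sum of copies of $U_{3,23}$. Contracting a block turns the rest of its component into loops and leaves the other components unchanged. By Lemma~\ref{lem:global}(a), the partition into components is therefore the same at all codewords. By Lemma~\ref{lem:global}(b), $C_0$ is a product of codes of length $23$ whose cells are balls of radius $3$. These are Golay codes. Conversely, a product of Golay codes gives equality.

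For a sign matrix take $C=\sqrt n\,R(A)$. Since $C=-C$, no coordinate is constant. If there are $k$ repetition factors, then
\[
\rank A\le k+n_0,\qquad \log_2(2m)\ge\log_2|C|\ge k+\tfrac{12}{23}n_0.
\]
This proves the rank bound. Equality forces $k=0$, $|C|=2m$ and $|C_0|=2^{12n_0/23}$. Conversely, a product of $t$ Golay codes has $2^{12t}$ points and $23t$ orthogonal coordinates, so it gives equality.
\end{proof}

\subsection{Level-1 Weight and Local Maxima}

\begin{proof}[Proof of Theorem~\ref{thm:level1}]
Let $\mu$ be the centroid of the cell $V$, so that $W_1[\mathbf 1_V]=\alpha^2\|\mu\|_2^2$. We must show that
\begin{equation}\label{eq:mu}
\|\mu\|_2^2\le1.21\log_2(1/\alpha).
\end{equation}
By Theorem~\ref{thm:matroid}, the cell is a product. It has one factor for each component and a full cube on the coordinates outside the support. Both sides of \eqref{eq:mu} are additive over factors, so we treat each factor separately.

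A full cube or a coloop contributes zero to both sides. A single block gives a set of density $1/2$, and Parseval's identity shows that its centroid has length at most $1$.

Consider a large component on $\ell$ elements, and write the density of its factor as $2^{-\theta\ell}$. Lemma~\ref{lem:size} gives $\theta\ge12/23$. Put
\[
\phi(u)=1-h\Bigl(\frac{1-\sqrt u}2\Bigr)=\frac1{\log2}\sum_{k\ge1}\frac{u^k}{2k(2k-1)},\qquad0\le u\le1.
\]
A uniformly random point of the factor has entropy $(1-\theta)\ell$. By subadditivity of entropy, $\sum_j\phi(\mu_j^2)\le\theta\ell$, where $j$ runs over the component. Let $u$ be the average of these $\mu_j^2$. Since $\phi$ is convex, $\phi(u)\le\theta$. We need $u\le1.21\,\theta$.

If $u\le0.631$, this follows from $0.631<1.21\cdot12/23$. If $u>0.631$, the first seven terms of the series give
\[
\frac\theta u\ge\frac{\phi(u)}u>\frac{0.573}{\log2}>\frac1{1.21}.
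\]
This proves \eqref{eq:mu}.

Finally, let $\alpha_v$ and $\mu_v$ be the density and centroid of $V(v)$. As in \cite[Lemma~2.1]{Sinha}, apply Cauchy--Schwarz in each cell. Together with \eqref{eq:mu} and Jensen's inequality, this gives
\[
\beta(A)=\sum_{v\in R(A)}\alpha_v\langle v,\mu_v\rangle
\le1.1\Bigl(\sum_v\alpha_v\log_2\frac1{\alpha_v}\Bigr)^{1/2}
\le1.1\sqrt{\log_2(2m)}.
\]
The last bound in the theorem holds because $1.1/\sqrt{2\log2}<0.935$.
\end{proof}

\begin{lemma}\label{lem:local}
If $A$ is a local maximum of $\beta$, then $A$ is tie-free, and the sum of the vertices in $V(a_i)$ is a multiple of $a_i$. If also $a_i=\pm a_j$ for some $j\ne i$, then $|V(a_i)|\le1$.

Conversely, suppose that $A$ is tie-free, that $|R(A)|=2m$, and that the sum of each $V(a_i)$ is a positive multiple of $a_i$. Then $A$ is a strict local maximum.
\end{lemma}

\begin{proof}
For each antipodal pair of vertices, choose a representative $x$ and an index $i$ with $\langle a_i,x\rangle=\|Ax\|_\infty$. Let $b_i$ be the sum of the representatives assigned to $i$. For every matrix $A'$ with rows $a_i'$,
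\begin{equation}\label{eq:linear}
\beta(A')\ge2^{1-n}\sum_i\langle a_i',b_i\rangle,
\end{equation}
with equality at $A'=A$. If $A$ is a local maximum, then $a_i$ is a local maximum of $\langle\,\cdot\,,b_i\rangle$ on the sphere. Hence $b_i\in\R a_i$, however the choices were made.

Suppose the pair $\{x,-x\}$ admits two choices, one of them $(x,i)$. Switching between them changes $b_i$ by a nonzero multiple of $x$, so $a_i=x/\sqrt n$. No other unit vector has inner product $\sqrt n$ with $x$. The maximizer in $R(A)$ is therefore unique in this case too, and $A$ is tie-free.

Assigning all of $V(a_i)$ to $i$ gives the statement about its sum. If $a_i=\pm a_j$ with $j\ne i$, then every $x\in V(a_i)$ admits two choices, so $x=\sqrt n\,a_i$.

Under the converse hypotheses, the choices are unique and remain optimal near $A$. Thus \eqref{eq:linear} is an equality near $A$. Its right side is maximized only at $A'=A$.
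\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
Part (b) follows from Lemma~\ref{lem:local}, Theorem~\ref{thm:level1}, and Steinerberger's theorem that the maximum is $(1+o(1))\sqrt{2\log n}$.

For (a), suppose that an $n\times n$ sign matrix $A$ with $n\ge3$ is a local maximum. Then $C=\sqrt n\,R(A)$ is a tie-free code with $|C|\le2n$ and no constant coordinate. We use the decomposition in the proof of Theorem~\ref{thm:golay}.

Suppose first that there is no repetition factor. Then $2n\ge2^{12n/23}$, which forces $n\le7$. Every component is a loop or is large, and a large component has at least $7$ elements. For $n\le6$ all cells are therefore single points, so $|C|=2^n>2n$. For $n=7$ a large component has rank one, so all cells have at most $8$ points and $|C|\ge16>14$. Both conclusions contradict $|C|\le2n$.

Now suppose that there is a repetition factor. Fix $c\in C$, and let $\mu$ be the centroid of its cell. By Lemma~\ref{lem:local}, the number $c_j\mu_j$ does not depend on $j$. On a component that is a block of rank $r$, it equals $\binom{2r}r4^{-r}$. This is strictly decreasing in $r$ and is at most $1/2$ for $r\ge1$. On a large component, its average is at least $1-2\rho/\ell\ge5/7$.

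Hence all components are blocks of one size $2r+1\ge3$. If there are $k$ of them, then $n=k(2r+1)$ and $|C|=2^k$. Every cell has more than one point, so Lemma~\ref{lem:local} gives $|C|=2n$. The odd number $2r+1\ge3$ then divides $2^k$, a contradiction.
\end{proof}

\subsection{The Constructions}

\begin{proof}[Proof of Proposition~\ref{prop:golay}]
Take one point from each antipodal pair in a product of $k$ Golay codes. Divide by $\sqrt{23k}$, and add zero columns to make the matrix square. It is equimodular and tie-free. Each cell is a product of $k$ balls of radius $3$ and a full cube.

The centroid of the ball of radius $3$ about $c\in Q_{23}$ is $\binom{22}3\,2^{-11}c=\frac{385}{512}c$. Hence $\beta(A)=\frac{385}{512}\sqrt{23k}$, and $\log_2(2n)=12k$. Lemma~\ref{lem:local} shows that $A$ is a strict local maximum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walsh}]
The rows of $H$ and their negatives form a subgroup $G$ of $Q_n$, of order $2n$, under coordinatewise multiplication. For a unit vector $a$,
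\[
\beta(H\operatorname{diag}(a))=\E\max_{g\in G}\langle a,gx\rangle=\max_X\,\langle a,\mu_X\rangle.
\]
Here $X$ ranges over all sets of coset representatives for $G$, and $\mu_X$ is the centroid of $X$.

Choose $a$ to maximize this expression, and call the maximum $b>0$. Every optimal $X$ has $\mu_X=ba$, since otherwise $\mu_X/\|\mu_X\|_2$ would do better than $a$. Changing one representative changes the centroid, so each coset has a unique optimal representative.

It follows that the $2n$ vectors $ga$ are distinct and that $A=H\operatorname{diag}(a)$ is tie-free. Its cells are the congruent sets $gX$, with centroids $b\,ga$. By Lemma~\ref{lem:local}, $A$ is a strict local maximum. This holds for every maximizing $a$, so Theorem~\ref{thm:extremal}(a) shows that $n^{-1/2}(1,\dots,1)$ is not a maximizer. Thus $b>\beta(H/\sqrt n)$.

Each cell has density $\alpha=1/(2n)$ and Level-1 weight $\alpha^2b^2$. The last claim now follows from $\beta(H/\sqrt n)=(1+o(1))\sqrt{2\log n}$, which is proved in \cite{Sinha}.
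\end{proof}

\section{Interpretation of earlier constructions}

Theorem~\ref{thm:matroid} sorts the earlier examples by their matroids. In a tree matrix of order $2^k$, every element of every matroid is a loop. The cells are subcubes, with $W_1=\alpha^2\log_2(1/\alpha)$, and this is the explanation given in \cite[Section~4]{Sinha} for the failure of trees in high dimension. Theorem~\ref{thm:level1} extends the explanation to every tie-free equimodular matrix. Other cell shapes can improve on subcubes, as the Golay code does, but they cannot close the gap.

The smallest large matroid, $U_{1,7}$, already occurs in \cite[Section~2.8]{Steinerberger}. Steinerberger records an $8\times8$ near-maximizer with entries in $\{0,\pm1/\sqrt7\}$ and $\beta=3\sqrt7/4$. Any two of its sixteen signed rows have opposite signs in at least three coordinates. The sixteen sets $\{x:d(x,c)\le1\}$ are therefore disjoint. Each has sixteen points, so they partition $Q_8$. The matrix is thus tie-free, and its block systems are Fano planes. By Lemma~\ref{lem:local} it is a strict local maximum.

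Hadamard matrices and typical random sign matrices lie on the other side. They reach the optimal rate, so by Theorem~\ref{thm:level1} they have ties when $n$ is large. By Theorem~\ref{thm:extremal}, every square sign matrix of order at least three can be improved by an arbitrarily small change of its entries.

\begin{thebibliography}{99}

\bibitem{Albors}
A.~Albors, H.~Bhatti, L.~Ganjoo, R.~Guo, D.~Kunisky, R.~Mukherjee, A.~Stepin and T.~Zeng,
\emph{On the structure of bad science matrices}, arXiv:2408.00933.

\bibitem{Cameron}
P.~J. Cameron, \emph{Parallelisms of Complete Designs}, Cambridge University Press, 1976.

\bibitem{DG}
P.~Delsarte and J.-M. Goethals, \emph{Unrestricted codes with the Golay parameters are unique}, Discrete Math. \textbf{12} (1975), 211--224.

\bibitem{Etzion}
T.~Etzion, \emph{Steiner systems over mixed alphabet and related designs}, arXiv:2506.23860.

\bibitem{EG}
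T.~Etzion and G.~Greenberg, \emph{Constructions for perfect mixed codes and other covering codes}, IEEE Trans. Inform. Theory \textbf{39} (1993), 209--214.

\bibitem{GG}
A.~Gersho and R.~M. Gray, \emph{Vector Quantization and Signal Compression}, Kluwer, 1992.

\bibitem{IMR}
R.~Impagliazzo, C.~Moore and A.~Russell, \emph{An entropic proof of Chang's inequality}, SIAM J. Discrete Math. \textbf{28} (2014), 173--176.

\bibitem{MS}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}, North-Holland, 1977.

\bibitem{NSU}
NSUCRYPTO 2023, International Olympiad in Cryptography, second round, Problem~7, \emph{A unique decoding}, \url{https://nsucrypto.nsu.ru}.

\bibitem{OW}
P.~R.~J. \"Osterg{\aa}rd and W.~D. Weakley, \emph{Constructing covering codes with given automorphisms}, Des. Codes Cryptogr. \textbf{16} (1999), 65--73.

\bibitem{Oxley}
J.~Oxley, \emph{Matroid Theory}, 2nd ed., Oxford University Press, 2011.

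\bibitem{Sinha}
S.~Sinha, \emph{The structure of extremal bad science matrices}, arXiv:2509.10580.

\bibitem{Steinerberger}
S.~Steinerberger, \emph{Bad science matrices}, arXiv:2402.03205.

\bibitem{Tiet}
A.~Tiet\"av\"ainen, \emph{On the nonexistence of perfect codes over finite fields}, SIAM J. Appl. Math. \textbf{24} (1973), 88--96.

\bibitem{Weichsel}
P.~M. Weichsel, \emph{Dominating sets in $n$-cubes}, J. Graph Theory \textbf{18} (1994), 479--488.

\end{thebibliography}

\end{document}
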